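\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\Unif}{\mathrm{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditional Volume Optimality in Conformal Prediction\\ without Estimating the Conditional Distribution}
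\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal prediction set at a covariate value $x$ is the smallest set with conditional coverage $1-\alpha$. Existing guarantees for approaching it assume a good estimator of the conditional density or CDF. We show that no such estimator is needed: it is enough that the ideal sets belong to a family of finite VC dimension.

Given any family of prediction rules of VC dimension $d$, we construct a method that has finite-sample marginal coverage under every distribution. For each conditionally valid rule in the family, its set at the test covariate is no larger than that rule's set, except with probability $O((d\log(en/d)/n)^{1/3})$. (For infinite families, volumes are compared up to an arbitrarily small tolerance.) If the family contains the ideal rule, the method also attains conditional coverage at this rate, even when the conditional distribution cannot be estimated. The rate is minimax optimal, including the logarithm, and no method that selects one rule from the family is uniformly consistent. We give polynomial-time algorithms for explicit lists of rules, for unions of intervals with smooth endpoints, and, at any fixed accuracy, for multi-index endpoints with high-dimensional covariates.
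\end{abstract}

\section{Introduction}

Conformal prediction turns a sample from an unknown distribution $P$ on $\cX\times\cY$ into a set $\hC(X)$ for the response of a new observation $(X,Y)$, with the guarantee
\begin{equation}\label{eq:marg}
\P\big(Y\in\hC(X)\big)\ge 1-\alpha
\end{equation}
for every $P$ \citep{vovk2005}. A user would like two more properties. The coverage should hold conditionally on $X$, and at each $X$ the set should be as small as this allows. We call a rule with both properties an \emph{oracle}. Neither property can be guaranteed in a nontrivial way for all distributions \citep{vovk2012,lei2014,gao2025a}.

For data without covariates, \citet{gao2025a} showed how to obtain volume optimality while assuming nothing about $P$: compete with a family of sets of finite VC dimension, such as unions of $k$ intervals. With covariates, their theorem needs an estimator of the conditional CDF that is uniformly accurate at most covariate values. Other routes to the oracle likewise estimate the conditional CDF or density \citep{lei2014,chernozhukov2021,izbicki2022,angelopoulos2024}. This asks for much more than the target. An oracle interval is described by two functions of $x$, while the distribution inside and outside the interval may vary with $x$ in an arbitrary way.

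\medskip
\noindent\textbf{Question:} \emph{Can conditional coverage and conditional volume optimality be attained with a sample size that depends only on the complexity of the prediction sets, and not on that of the conditional distribution?}
\medskip

The analogous statement for a conditional mean or quantile is proved by minimizing a loss over a class of functions. That route is closed here, because the shortest prediction interval is not the minimizer of any expected loss \citep{brehmer2021}. Nor can one simply discard the candidates that lack conditional coverage, since a failure that is scattered irregularly over $\cX$ is invisible in a sample. We show that the answer is nevertheless yes, and we determine the optimal rate.

\subsection{Our Results}

A \emph{rule} $h$ assigns a set $h(x)\subset\cY$ to each $x$. Let $\cH$ be a family of rules whose graphs $\{(x,y):y\in h(x)\}$ have VC dimension at most $d$. For a sample size of order $n$, put
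\begin{equation}\label{eq:r}
D=d\log(en/d),\qquad r=\Big(\frac{D}{\alpha n}\Big)^{1/3}.
\end{equation}
The spaces $\cX$ and $\cY$ are general, so the response may be multivariate or discrete.

\paragraph{Distribution-Free Pointwise Volume Optimality.}
Our main result, Theorem~\ref{thm:main}, is a method that satisfies \eqref{eq:marg} and
\[
\P\big(\vol\hC(X)>\vol h(X)\big)=O(r)
\]
for every $P$ and every $h\in\cH$ with conditional coverage $1-\alpha$ under $P$. The volumes are compared at the test covariate itself, and the competitor is held to the same level $1-\alpha$. If $\cH$ is infinite, the comparison has an additive tolerance that can be made arbitrarily small at no statistical cost. The bound extends to approximately valid rules. The same method has approximate coverage on every group in a given VC class.

\paragraph{Conditional Coverage.}
If $\cH$ contains an oracle, the conditional coverage of our method differs from $1-\alpha$ by $O(\alpha r)$ in mean absolute value (Theorem~\ref{thm:cond}). The reason is that a set no larger than the oracle cannot overcover, so \eqref{eq:marg} leaves no room for it to undercover elsewhere. If $\cH$ contains oracles for a range of levels, the rate improves to $\sqrt{\alpha d/n}$ up to logarithms.

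\paragraph{Lower Bounds.}
The rates $r$ and $\alpha r$ are minimax optimal up to absolute constants, the first for volume and the second for conditional coverage and volume jointly (Theorem~\ref{thm:lower}). Selecting a single member of $\cH$ fails even when $|\cH|=2$ (Proposition~\ref{prop:select}).

\paragraph{Efficient Algorithms.}
For an explicit list of rules, the method takes nearly linear time in the length of the list. For unions of $k$ intervals whose endpoints are $\beta$-smooth on $[0,1]^p$ with $\beta<p$, it attains the rate $(\log n/n)^{\beta/(2\beta+p)}$ in polynomial time; the conditional density must be bounded but need not be continuous in $x$ or $y$ (Theorem~\ref{thm:holder}). For endpoints that depend on a few unknown bounded linear indices of $X\in\R^p$, a variant reaches any fixed accuracy in time polynomial in $p$ (Theorem~\ref{thm:index}).

\subsection{Paper Organization}

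Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:vc} presents the method, its guarantees and the lower bound, and Section~\ref{sec:poly} presents the efficient algorithms. Appendix~\ref{app:related} discusses related work and the sources of our techniques. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setting}\label{sec:setting}

\subsection{Conditional Coverage and Conditional Volume Optimality}

Let $\cX$ and $\cY$ be standard Borel spaces, let $\vol$ be a $\sigma$-finite measure on $\cY$, and let $P_x$ be the law of $Y$ given $X=x$. Fix $\alpha\in(0,1/2]$ and write $\tau=1-\alpha$. Probabilities and expectations are over the sample, the test point $(X,Y)$ and the randomness of the method. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless we say otherwise.

We identify a rule with its graph, which we take to be measurable. The \emph{shortfall} of $h$ at level $t$ is
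\[
u_t(h)=\E\big(t-P_X(h(X))\big)_+ ,
\]
and $h$ is \emph{conditionally valid} if $u_\tau(h)=0$.

To define optimality, fix a collection $\cC$ of allowed shapes that contains $\cY$ and all the sets $h(x)$ under consideration. Examples are all measurable sets and, for $\cY=\R$, the collection $\cC_k$ of unions of at most $k$ intervals. Let
\[
Q_x(v)=\sup\{P_x(C):C\in\cC,\ \vol C\le v\}
\]
be the largest coverage available at volume $v$. We assume that $Q$ is jointly measurable, as it is in these examples. Define the loss of a set and the risk of a method by
\begin{equation}\label{eq:risk}
\ell_x(C)=\big(\tau-P_x(C)\big)_++\big(Q_x(\vol C)-\tau\big)_+,\qquad R(\hC)=\E\,\ell_X\big(\hC(X)\big).
\end{equation}
The first term is the missing coverage. The second is the wasted volume, expressed in units of probability. For $C\in\cC$ we have $|P_x(C)-\tau|\le\ell_x(C)$. Moreover, $\ell_x(C)<\eps$ implies
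\[
\vol C\le\opt_{\cC}(P_x,1-\alpha+\eps):=\inf\{\vol C':C'\in\cC,\ P_x(C')\ge1-\alpha+\eps\}.
\]
By Markov's inequality, a small risk therefore gives both the approximate conditional coverage and the conditional restricted volume optimality of \citet{gao2025a}. Note that $P_X(\hC(X))$ is the coverage conditional on $X$, on the sample and on the randomness of the method.

A rule $h$ is an \emph{oracle} if $\ell_X(h(X))=0$ almost surely. If $\cC=\cC_k$ and $P_x$ has no atoms, every minimum-volume set of coverage $\tau$ has zero loss, because a set of no larger volume and greater coverage could be shortened.

Knowing that $\cH$ contains an oracle says little about $P_x$. Write $\Unif[a,b]$ for the uniform law, and let
\[
P_x=\tau\,\Unif[0,1]+\alpha\,\Unif[\sigma(x),\sigma(x)+1]
\]
for an arbitrary measurable function $\sigma\ge1$. The constant rule $[0,1]$ is an oracle. Yet if $X$ has no atoms, a sample does not reveal where the remaining mass lies at a new $x$.

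\subsection{Impossibility of Selection}

Without covariates, one competes with a family by choosing the smallest member that has enough empirical coverage. With covariates, no way of choosing a member works.

\begin{proposition}\label{prop:select}
There are two interval-valued rules $h_1,h_2$ with the following property. For every sample size and every randomized selector $\hat\imath\in\{1,2\}$ computed from the sample, there are $i\in\{1,2\}$ and a distribution under which $h_i$ is an oracle and
\[
\P\big(\vol h_{\hat\imath}(X)\ge3\vol h_i(X)>0\big)\ge1/5 .
\]
\end{proposition}

We must therefore use different rules at different covariates. Always taking the smallest available set would destroy coverage, so the method has to learn how far to trust each rule.

\subsection{Volume Optimality Implies Conditional Coverage}

The next observation reduces our task to marginal coverage and a pointwise comparison of volumes.

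\begin{lemma}\label{lem:reduce}
If $\hC$ takes values in $\cC$ and satisfies \eqref{eq:marg}, then $R(\hC)\le2\,\E\big(Q_X(\vol\hC(X))-\tau\big)_+$.
\end{lemma}

Indeed, $V=P_X(\hC(X))-\tau$ has $\E V\ge0$ by \eqref{eq:marg}. Hence $\E(-V)_+\le\E V_+$, and $V\le Q_X(\vol\hC(X))-\tau$.

\section{Families of Finite VC Dimension}\label{sec:vc}

Let $\cH$ be a nonempty family of rules and $\cG$ a family of measurable subsets of $\cX$, called groups. Both have VC dimension at most $d$, where $1\le d\le n$. To avoid questions of measurability, both are countable. For example, unions of $k$ intervals whose endpoints are affine functions on $\R^p$ with rational coefficients have $d=O(kp\log(2k))$.

Fix a tolerance $\kappa>0$ and define the \emph{size} of $h$ at $x$ as $s_h(x)=\lceil\vol h(x)/\kappa\rceil\in\{0,1,\dots,\infty\}$. If $\cH$ is finite we may instead take $\kappa=0$, and let $s_h(x)$ be the number of rules with strictly smaller volume at $x$. In both cases
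\begin{equation}\label{eq:size}
s_{h'}(x)\le s_h(x)\quad\Longrightarrow\quad\vol h'(x)\le\vol h(x)+\kappa .
\end{equation}
The tolerance serves only to exclude infinite decreasing sequences of sizes.

\subsection{The Smallest-Set Lottery}

Let $\nu$ be a finitely supported nonnegative weight function on $\cH$. The \emph{lottery with weights $\nu$ at $x$} gives each rule $h$ an independent $\mathrm{Poisson}(\nu(h))$ number of tickets. The winner is the owner of a uniformly random ticket among those of smallest size at $x$, and the output is the winner's set. If there are no tickets, the output is $\cY$. For every $h\in\cH$, including rules of weight zero, define
\begin{equation}\label{eq:q}
q(h)=\int_0^1e^{-\nu_<-v\nu_=}\,\mathrm dv,
\end{equation}
where $\nu_<$ and $\nu_=$ are the total weights of the rules whose size at $x$ is less than, and equal to, $s_h(x)$.

\begin{lemma}\label{lem:lottery}
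The number $q(h)\in(0,1]$ is continuous in $\nu$ and is a nonincreasing function of $s_h(x)$. Moreover:
\begin{enumerate}
\item the rule $h$ wins with probability $\nu(h)q(h)$;
\item the output has volume greater than $\vol h(x)+\kappa$ with probability at most $q(h)$.
\end{enumerate}
\end{lemma}

The method rests on the fact that the same number $q(h)$ appears in both parts. Suppose that after each observation we reward the rules that covered it and penalize the others, in proportion to their winning probabilities. The total weight then records the coverage of the lottery, and since it cannot become negative, coverage holds. By part 1, the \emph{relative} change in the weight of $h$ is proportional to $q(h)$. By part 2, the weight of a conditionally valid rule thus grows exponentially for as long as the lottery is often larger than that rule. The total weight grows at most linearly, so this cannot last.

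\subsection{Learning the Weights}

For convenience let the sample be $Z_i=(X_i,Y_i)$, $1\le i\le3n$, and let the test point be $(X,Y)=Z_{3n+1}$. Choose $\gamma\in[\alpha/n,\alpha]$ and set
\[
b=\alpha+\gamma/2,\qquad\eta=\gamma/(10\alpha).
\]

To handle a large family, we cluster together the rules that agree on part of the sample. Rules in one cluster have nearly the same coverage. Their volumes, however, can be unrelated, because finite VC dimension of the graphs places no limit on the complexity of the functions $x\mapsto\vol h(x)$. A cluster therefore cannot be replaced by one representative. We instead spread its weight over its members, using only unlabeled covariates. As in full conformal prediction, the test covariate is included among them symmetrically.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item \emph{Clustering.} Partition $\cH$ into clusters $U$ according to which of $Z_1,\dots,Z_n$ each rule contains. Keep one representative group $g\in\cG$ for each membership pattern on $X_1,\dots,X_n$. Let $M$ be the total number of clusters and representatives, and give each the initial weight $w_{n+1}(\cdot)=\eta n\gamma/(2M)$.

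\item \emph{Updates.} For $t=n+1,\dots,2n$, do the following.
\begin{enumerate}
\item Put $\lambda_t(x)=1+\sum_gw_t(g)\I\{x\in g\}$. Given finitely supported weights $\mu_t$ on $\cH$, the $t$-th lottery at $x$ uses $\nu=\mu_t/\lambda_t(x)$. Write $q_t(x,h)$ for \eqref{eq:q} and $p_t(x,h)=\mu_t(h)q_t(x,h)/\lambda_t(x)$ for the winning probability.
\item Choose $\mu_t$ to be \emph{balanced}. This means that each cluster $U$ has total weight $w_t(U)$, and that every $h\in U$ with $\mu_t(h)>0$ maximizes $\sum_{j=t}^{3n+1}q_t(X_j,\cdot)$ over $U$.
\item Put $z_t(h)=b-\I\{Y_t\notin h(X_t)\}$ and $\bar z_t=\sum_hp_t(X_t,h)z_t(h)$, and set
\begin{align*}
w_{t+1}(U)&=w_t(U)+\eta\sum_{h\in U}\mu_t(h)\,q_t(X_t,h)\,z_t(h),\\
w_{t+1}(g)&=w_t(g)\big(1-\eta\,\bar z_t\,\I\{X_t\in g\}\big).
\end{align*}
\end{enumerate}

\item \emph{Prediction.} Draw $T$ uniformly from $\{n+1,\dots,2n\}$, and let $\hC_0(X)$ be the output of the $T$-th lottery at $X$. Toss an independent coin. With probability $\gamma/(\alpha+\gamma)$ return $\hC(X)=\cY$, and otherwise return $\hC(X)=\hC_0(X)$.
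\end{enumerate}

Each update multiplies a weight by a factor in $[0.9,1.1]$, so all the $w_t$ stay positive. Step 2(b) is a fixed-point condition, since $q_t$ depends on $\mu_t$.

\begin{lemma}\label{lem:balance}
Balanced weights exist. They can be chosen so that $(w_t,\mu_t)$ is a measurable function of $Z_1,\dots,Z_{t-1}$ and $X_t,\dots,X_{3n+1}$ that is symmetric in $X_t,\dots,X_{3n+1}$.
\end{lemma}

\subsection{Theoretical Guarantees}

Our main theorem makes no assumption on the distribution.

\begin{theorem}\label{thm:main}
Let $Z_1,\dots,Z_{3n+1}$ be i.i.d.\ from any distribution $P$. Algorithm 1 has the following properties.
\begin{enumerate}
\item Marginal coverage: $\P(Y\in\hC(X))\ge1-\alpha$.
\item Group coverage: for every $g\in\cG$ with $\P(X\in g)>0$,
\[
\P\big(Y\in\hC(X)\mid X\in g\big)\ge1-\alpha-\frac{71\,\alpha D}{n\gamma\,\P(X\in g)} .
\]
\item Pointwise volume optimality: for every $h\in\cH$,
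\[
\P\big(\vol\hC(X)>\vol h(X)+\kappa\big)\le\frac\gamma\alpha+\frac{220\,\alpha D}{n\gamma^2}+\frac{5\,u_\tau(h)}{\gamma}.
\]
\end{enumerate}
In particular, if $r\le1$ and $\gamma=\alpha r$, the last bound is $O(r)$ for every conditionally valid $h\in\cH$, and the error term in part 2 is $O(\alpha r^2/\P(X\in g))$.
\end{theorem}

To state the consequence for conditional coverage, we measure how far $\cH$ is from containing an oracle at level $t$ by
\[
\Delta_t=\inf_{h\in\cH}\Big\{u_t(h)+\E\big(Q_X(\vol h(X)+\kappa)-t\big)_+\Big\}.
\]
When $\kappa=0$, the quantity $\Delta_\tau$ is the smallest risk of a rule in $\cH$. If $\cC=\cC_k$ and the conditional densities are at most $A$, the tolerance adds at most $A\kappa$, which can be made negligible.

\begin{theorem}\label{thm:cond}
Under the conditions of Theorem~\ref{thm:main}, and with $\bar\Delta=\sup_{\tau\le t\le1-\alpha/2}\Delta_t$,
\begin{align}
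R(\hC)&\lesssim\gamma+\frac{\alpha^2D}{n\gamma^2}+\frac{\alpha\Delta_\tau}{\gamma},\label{eq:one}\\
R(\hC)&\lesssim\gamma+\Big(\frac{\alpha D}{n\gamma}+\bar\Delta\Big)\log\frac{e\alpha}{\gamma}.\label{eq:many}
\end{align}
In particular, if $\Delta_\tau=0$, $r\le1$ and $\gamma=\alpha r$, then
\[
\E\big|P_X(\hC(X))-(1-\alpha)\big|\le R(\hC)\lesssim\Big(\frac{\alpha^2d\log(en/d)}{n}\Big)^{1/3}.
\]
\end{theorem}

\begin{remark}
\citet{gao2025a} hold the competitor to a higher level $1-\alpha+\eps$. With such a slack $\eps\in[\alpha/n,\alpha/2]$, one can run Algorithm 1 with $\alpha-\eps$ in place of $\alpha$, take $\gamma=\eps$, and omit the final coin. By \eqref{eq:cov0} and \eqref{eq:master} below, the result satisfies \eqref{eq:marg}. For each $h\in\cH$ with conditional coverage $1-\alpha+\eps$, its volume exceeds $\vol h(X)+\kappa$ with probability $O(\alpha D/(n\eps^2))$.
\end{remark}

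\subsection{Minimax Optimality}

The cube root and the logarithm are both necessary, even for single intervals and bounded densities.

\begin{theorem}\label{thm:lower}
Let $\cY=\R$, $\cC\supset\cC_2$, $d\ge2$ and $n\ge d/\alpha^2$. There are a finite set $\cX$, a finite family $\cH$ of interval-valued rules of VC dimension at most $d$, and a collection $\cP$ of distributions, each with an oracle $h_P\in\cH$, such that the following hold for every randomized method $\hC$ that uses $3n$ observations.
\begin{enumerate}
\item If $\hC$ satisfies \eqref{eq:marg} for all $P\in\cP$, then $\P(\vol\hC(X)>\vol h_P(X))\gtrsim r$ for some $P\in\cP$.
\item $R(\hC)\gtrsim\alpha r$ for some $P\in\cP$.
\end{enumerate}
\end{theorem}

In the construction, the oracle is a short interval on an unknown $1/K$ fraction of the covariates and a long one elsewhere. Using the short interval everywhere loses about $\alpha/K$ in coverage. Using the long one everywhere wastes volume on a $1/K$ fraction. Telling the two regions apart takes about $dK^3\log K/\alpha$ observations.

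With the best choice of $\gamma$, the bound \eqref{eq:one} depends on misspecification through $\sqrt{\alpha\Delta_\tau}$. Remark~\ref{rem:sqrt} shows that this square root cannot be removed either.

\section{Polynomial-Time Algorithms}\label{sec:poly}

For a general VC class, Algorithm 1 is not efficient. This section gives three settings in which the lottery can be learned in polynomial time. We omit groups, and we assume exact real arithmetic, including exponentials and eigendecompositions.

\subsection{Lists of Rules}\label{sec:list}

If $\cH$ is an explicit list, take $\kappa=0$ and make each rule its own cluster. Step 2(b) becomes trivial, only $n$ observations are used, and the weights no longer depend on the test covariate. Given the volumes and the coverage indicators, each round needs one sort of the list, so the total time is $O(n|\cH|\log(2|\cH|))$. Theorems~\ref{thm:main} and~\ref{thm:cond} hold for this \emph{list version} with $D=\log(en|\cH|)$.

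\begin{remark}
Suppose we have $m$ continuous estimators of the conditional CDF, fitted on separate data. Suppose one of them, we do not know which, has expected error at most $\delta$ uniformly over $\cC_k$. List their minimum-volume sets in $\cC_k$ at the levels $j/n$. Then $\bar\Delta\le2\delta+1/n$, and \eqref{eq:many} gives a risk of order $\delta+\sqrt{\log(mn)/n}$, up to a factor $\log n$. For $m=1$ this recovers the supervised guarantee of \citet{gao2025a}, in expectation and up to that factor.
\end{remark}

\subsection{Smooth Endpoints}

\begin{theorem}\label{thm:holder}
Fix $k,p,A,\alpha$ and $0<\beta<p$. Let $\cX=[0,1]^p$, $\cY=\R$ and $\cC=\cC_k$. There is a method that uses $n$ observations, runs in time polynomial in $n$, and satisfies \eqref{eq:marg} for every $P$. If each $P_x$ has a density bounded by $A$, and there is an oracle $h^*(x)=\bigcup_{i\le k}[f_i(x),g_i(x)]$ whose endpoints $f_i\le g_i$ have $\beta$-H\"older norm at most $A$, then
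\[
R(\hC)=O\big((\log n/n)^{\beta/(2\beta+p)}\big).
\]
\end{theorem}

Up to the logarithm, this is the classical rate for estimating one $\beta$-smooth regression function.

\subsection{High-Dimensional Covariates}

Let $\cX=\R^p$, $\cY=\R$ and $\cC=\cC_k$. An \emph{index rule} with parameters $(k,j,A)$ has the form
\[
h(x)=\bigcup_{i\le k}\big[f_i(\Pi x),\,g_i(\Pi x)\big].
\]
Here $\Pi:\R^p\to\R^j$ is an affine map with $\Pi X\in[-1,1]^j$ almost surely, and $f_i\le g_i$ are $A$-Lipschitz functions with values in $[0,1]$. The learner knows neither $\Pi$ nor these functions. Affine endpoints that stay in $[0,1]$ are a special case with $j=2k$. No bound is placed on the norm of $\Pi$ or of $X$.

\begin{theorem}\label{thm:index}
Fix $k,j,A,\alpha$ and $\eps\in(0,1)$. There is a method with values in $\cC_k$, whose sample size and running time are polynomial in $p$, such that for every $P$:
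\begin{enumerate}
\item the marginal coverage \eqref{eq:marg} holds;
\item $\P(\vol\hC(X)>\vol h(X)+\eps)\le\eps$ for every conditionally valid index rule $h$;
\item if some index rule is an oracle and the conditional densities are at most $A$, then $R(\hC)\le2(A+1)\eps$.
\end{enumerate}
\end{theorem}

The method runs the same lottery over a fixed grid of sets. The weight of each set is now a sum-of-squares polynomial in $x$, stored as a positive semidefinite matrix. The degree of the polynomial running time depends on the fixed parameters.

\section{Conclusion}

Finite VC dimension of the prediction sets suffices for distribution-free volume optimality in the presence of covariates, with the comparison made pointwise. When the family contains an oracle, this comparison forces conditional coverage. The conditional distribution need not be modeled, and the optimal rate is $(d\log(en/d)/n)^{1/3}$ at a fixed level.

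Our methods are randomized, and they return all of $\cY$ with a small probability, which is counted in every bound. Their guarantees average over the training sample. Deterministic versions with high-probability guarantees would be useful. We also leave open the optimal rate in Theorem~\ref{thm:holder} for $\beta\ge p$, and the best dependence on $\eps$ in Theorem~\ref{thm:index}.

\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem[Bao et~al.(2026)]{bao2026}
Y.~Bao, C.~Zhang, Z.~Wang, H.~Ren, and C.~Zou. Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374, 2026.

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10(2), 2021.

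\bibitem[Blum and Mansour(2007)]{blum2007}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 8, 2007.

\bibitem[Brehmer and Gneiting(2021)]{brehmer2021}
J.~R. Brehmer and T.~Gneiting. Scoring interval forecasts: equal-tailed, shortest, and modal interval. \emph{Bernoulli}, 27(3), 2021.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Cheng et~al.(2020)]{cheng2020}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu. Distributional conformal prediction. \emph{PNAS}, 118(48), 2021.

\bibitem[Gao et~al.(2025a)]{gao2025a}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

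\bibitem[Gao et~al.(2025b)]{gao2025b}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

\bibitem[Gao et~al.(2025c)]{gao2025c}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem[Gibbs et~al.(2025)]{gibbs2025}
I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{JRSS B}, 2025.

\bibitem[Gupta et~al.(2022)]{gupta2022}
V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem[Hegazy et~al.(2025)]{hegazy2025}
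M.~Hegazy, L.~Aolaritei, M.~I. Jordan, and A.~Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

\bibitem[Izbicki et~al.(2022)]{izbicki2022}
R.~Izbicki, G.~Shimizu, and R.~B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. \emph{JMLR}, 23(87), 2022.

\bibitem[Kiyani et~al.(2024)]{kiyani2024}
S.~Kiyani, G.~Pappas, and H.~Hassani. Length optimization in conformal prediction. arXiv:2406.18814, 2024.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{JRSS B}, 76(1), 2014.

\bibitem[Noarov et~al.(2023)]{noarov2023}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

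\bibitem[Romano et~al.(2019)]{romano2019}
Y.~Romano, E.~Patterson, and E.~J. Cand\`es. Conformalized quantile regression. In \emph{NeurIPS}, 2019.

\bibitem[Shalev-Shwartz et~al.(2011)]{sss2011}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Srinivas(2025)]{srinivas2025}
V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

\bibitem[Vovk(2012)]{vovk2012}
V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{ACML}, 2012.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Yang and Kuchibhotla(2025)]{yang2025}
Y.~Yang and A.~K. Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{JASA}, 2025.

\end{thebibliography}

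\appendix

\section{Related Work}\label{app:related}

\paragraph{Comparison to \citet{gao2025a}.}
We take from that paper the idea of competing with a VC class, and the practice of measuring excess volume in units of probability. Its supervised theorem assumes an accurate conditional CDF estimator, and ours removes that assumption. The later results on balls and ellipsoids \citep{gao2025b,gao2025c} and on online intervals \citep{srinivas2025} compete with one fixed set and do not involve covariates.

\paragraph{Comparison to other routes to conditional coverage.}
\citet{lei2014}, \citet{chernozhukov2021} and \citet{izbicki2022} approach the oracle by estimating the conditional law. See also \citet{ohn2026} for a minimax study of conformal highest-density sets. Conformalized quantile regression \citep{romano2019} models only two quantiles, but it targets an interval with prescribed tail probabilities, which need not be short. \citet{bao2026} optimize over a class of set-valued rules and bound the mean squared conditional coverage error. Their bound requires a second class that approximates the conditional miscoverage functions of the candidates. To our knowledge, no earlier result obtains conditional coverage and conditional volume optimality from the complexity of the oracle sets alone.

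\paragraph{Comparison to work on selection and average length.}
\citet{yang2025} select a predictor of small overall size, and \citet{kiyani2024} minimize average length over thresholds of a given score under a class of coverage constraints. Closer to our lottery, \citet{hegazy2025} choose randomly among marginally valid sets at each covariate, favoring small ones. They obtain coverage from the stability of the choice, which inflates the miscoverage of the candidates. Our candidates need not be valid, the weights are learned, and the volume is compared with that of every conditionally valid candidate.

\paragraph{Other related work.}
Coverage over a class of groups was studied by \citet{barber2021}, \citet{gupta2022} and \citet{gibbs2025}. What Theorem~\ref{thm:main} adds is that it can be combined with pointwise volume optimality. \citet{noarov2023} derive best-in-class guarantees for prediction sets from forecasts that are unbiased on suitable events.

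Several of our tools are borrowed. The multiplicative update is of the Prod type \citep{cesa2007}, and $q(h)$ plays the role of the activity of a sleeping expert \citep{blum2007}. Deducing coverage from a bounded running total is the argument of adaptive conformal inference \citep{gibbs2021}. Taking the best of several random candidates at an equilibrium resembles the stable lotteries of committee selection \citep{cheng2020}, with covariates as voters. Theorem~\ref{thm:index} uses polynomial approximation for improper learning, as in \citet{sss2011}. Hiding probability mass by a random function of the covariate is a standard device in distribution-free lower bounds \citep[see][]{angelopoulos2024}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We need the following standard consequence of Sauer's lemma. It is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:vc}
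Let $\mathcal A$ be a countable family of measurable sets of VC dimension at most $d$. Draw two independent i.i.d.\ samples from one distribution, of sizes $n$ and $N\in[n,3n]$. Among the sets in $\mathcal A$ that miss the first sample, let $F$ be the largest fraction of the second sample contained in one set (and $F=0$ if there is no such set). Then $\E F\le13D/n$.
\end{lemma}

Sums over $t$ run from $n+1$ to $2n$. We use $\eta\le0.1$, $b\le3\alpha/2<1$, the inequality $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, and $(b-e)^2\le b+e$ for $e\in[0,1]$.

Let $\mathcal F_t$ denote the collection $(Z_1,\dots,Z_n,w_t,\mu_t)$. It determines the clusters, the representatives and the $t$-th lottery. Lemma~\ref{lem:balance} has two consequences:
\begin{enumerate}
\item[(S1)] The pair $(\mathcal F_t,Z_j)$ has the same law for all $j\in\{t,\dots,3n+1\}$.
\item[(S2)] Given $(\mathcal F_t,X_t)$, the response $Y_t$ has law $P_{X_t}$.
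\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main} (marginal coverage)]
Let $\Phi_t$ be the sum of all cluster and group weights. In round $t$, the cluster weights change in total by $\eta\lambda_t(X_t)\bar z_t$, and the group weights by $-\eta(\lambda_t(X_t)-1)\bar z_t$. Therefore
\begin{equation}\label{eq:total}
0<\Phi_{2n+1}=\frac{\eta n\gamma}2+\eta\sum_t\bar z_t .
\end{equation}
Let $m_t=\sum_hp_t(X_t,h)\I\{Y_t\notin h(X_t)\}$ be the probability that the $t$-th lottery misses $Z_t$. The winning probabilities sum to at most one, so $\bar z_t\le b-m_t$. By \eqref{eq:total}, $\sum_tm_t\le n(\alpha+\gamma)$. By (S1),
\begin{equation}\label{eq:cov0}
\P\big(Y\notin\hC_0(X)\big)=\frac1n\sum_t\E m_t\le\alpha+\gamma .
\end{equation}
The final coin multiplies this probability by $\alpha/(\alpha+\gamma)$.
\end{proof}

Equation \eqref{eq:total} also gives $\Phi_{2n+1}\le\eta n(\alpha+\gamma)\le2\alpha\eta n$. Sauer's lemma gives $M\le2e^D$, and $D\ge\log(en)$. Hence the weight $w$ of any cluster or representative satisfies
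\begin{equation}\label{eq:growth}
\log\frac{w_{2n+1}}{w_{n+1}}\le\log\frac{4\alpha M}\gamma\le\log(8n)+D\le4D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} (group coverage)]
Let $g'$ be the representative of $g$. If $X_t\in g'$, then
\[
\log\frac{w_{t+1}(g')}{w_t(g')}\ge\log\big(1+\eta(m_t-b)\big)\ge\eta\big[(1-\eta)m_t-(1+\eta)b\big].
\]
Otherwise the weight is unchanged. We have $(1+\eta)b/(1-\eta)\le b+\gamma/3\le\alpha+\gamma$. Summing over $t$ and using \eqref{eq:growth},
\[
\sum_tm_t\I\{X_t\in g'\}\le(\alpha+\gamma)\sum_t\I\{X_t\in g'\}+\frac{45\alpha D}\gamma .
\]
Take expectations, apply (S1), and account for the coin. This gives
\[
\P\big(Y\notin\hC(X),\,X\in g'\big)\le\alpha\,\P(X\in g')+\frac{45\alpha D}{n\gamma}.
\]
The set $g\triangle g'$ misses $X_1,\dots,X_n$, and taking the symmetric difference with a fixed set preserves VC dimension. By (S1) and Lemma~\ref{lem:vc}, $\P(X\in g\triangle g')\le13D/n$. Replacing $g'$ by $g$ on both sides thus costs at most $26D/n\le26\alpha D/(n\gamma)$.
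\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (pointwise volume optimality)]
We prove that for every $h^*\in\cH$ and $\theta\in[0,\alpha]$,
\begin{equation}\label{eq:master}
\P\big(\vol\hC_0(X)>\vol h^*(X)+\kappa\big)\le\frac1{\gamma+\theta}\Big(\frac{220\,\alpha D}{n\gamma}+5\,u_{\tau+\theta}(h^*)\Big).
\end{equation}
The theorem follows by taking $\theta=0$ and adding $\gamma/\alpha$ for the coin.

Let $U$ be the cluster of $h^*$, and let $\rho_t(h)=\mu_t(h)/w_t(U)$, a probability distribution on $U$. Put
\[
\tilde q_t=\sum_{h\in U}\rho_t(h)q_t(X_t,h),\qquad e_t(h)=\I\{Y_t\notin h(X_t)\}.
\]
Let $\bar q_t(h)$ be the average of $q_t(X_j,h)$ over $t\le j\le3n+1$. By (S1), balance, and (S1) again,
\[
\E\tilde q_t=\E\sum_{h\in U}\rho_t(h)\bar q_t(h)\ge\E\bar q_t(h^*)=\E q_t(X,h^*).
\]
By Lemma~\ref{lem:lottery}, the left side of \eqref{eq:master} is therefore at most $n^{-1}\sum_t\E\tilde q_t$.

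Next we bound the growth of $w_t(U)$ from below. By concavity of the logarithm,
\begin{align*}
\frac1\eta\log\frac{w_{t+1}(U)}{w_t(U)}
&\ge\frac1\eta\sum_{h\in U}\rho_t(h)\log\big(1+\eta\,q_t(X_t,h)z_t(h)\big)\\
&\ge\sum_{h\in U}\rho_t(h)q_t(X_t,h)\big[(1-\eta)b-(1+\eta)e_t(h)\big]\\
&\ge\tilde q_t\big[(1-\eta)b-(1+\eta)e_t(h^*)\big]-1.1\sum_{h\in U}\rho_t(h)\I\{Z_t\in h\triangle h^*\}.
\end{align*}
In the expectation of the last sum, (S1) lets us replace the indicator by its average over $Z_t,\dots,Z_{3n+1}$. There are between $n$ and $3n$ of these points, and every set $h\triangle h^*$ with $h\in U$ misses $Z_1,\dots,Z_n$. By Lemma~\ref{lem:vc}, this expectation is at most $13D/n$.

The number $\tilde q_t\in[0,1]$ is determined by $(\mathcal F_t,X_t)$. So (S2) gives
\[
\E\big[\tilde q_te_t(h^*)\big]=\E\big[\tilde q_t\big(1-P_{X_t}(h^*(X_t))\big)\big]\le(\alpha-\theta)\,\E\tilde q_t+u_{\tau+\theta}(h^*).
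\]
Also,
\[
(1-\eta)b-(1+\eta)(\alpha-\theta)\ge\gamma/2-\eta(b+\alpha)+\theta\ge\gamma/4+\theta .
\]
Summing over $t$ and using \eqref{eq:growth}, we obtain
\[
\Big(\frac\gamma4+\theta\Big)\frac1n\sum_t\E\tilde q_t\le\frac{4D}{\eta n}+1.1\Big(\frac{13D}n+u_{\tau+\theta}(h^*)\Big)\le\frac{55\alpha D}{n\gamma}+1.1\,u_{\tau+\theta}(h^*).
\]
This proves \eqref{eq:master}.
\end{proof}

In the list version, $U=\{h^*\}$ and the symmetric-difference term vanishes. The only facts about $D$ that are then used are $M\le2e^D$ and $D\ge\log(en)$. Both hold for $D=\log(en|\cH|)$.

\subsection{Proof of Theorem \ref{thm:cond}}

Let $W=(Q_X(\vol\hC_0(X))-\tau)_+\in[0,\alpha]$. The coin has probability at most $\gamma/\alpha$, so Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:W}
R(\hC)\le2\gamma+2\,\E W .
\end{equation}
Since $Q_x$ is nondecreasing, every $h\in\cH$ satisfies
\[
\E W\le\E\big(Q_X(\vol h(X)+\kappa)-\tau\big)_++\alpha\,\P\big(\vol\hC_0(X)>\vol h(X)+\kappa\big).
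\]
Apply \eqref{eq:master} with $\theta=0$ and take the infimum over $h$. As $\gamma\le\alpha$, this proves \eqref{eq:one}.

For $\theta\in(0,\alpha/2]$ and any $h\in\cH$,
\[
\P(W>2\theta)\le\P\big(\vol\hC_0(X)>\vol h(X)+\kappa\big)+\P\big(Q_X(\vol h(X)+\kappa)-(\tau+\theta)>\theta\big).
\]
Bound the first term by \eqref{eq:master} and the second by Markov's inequality, and take the infimum over $h$. This gives
\[
\P(W>2\theta)\le\frac1\theta\Big(\frac{220\alpha D}{n\gamma}+5\bar\Delta\Big).
\]
In $\E W=2\int_0^{\alpha/2}\P(W>2\theta)\,\mathrm d\theta$, use this bound for $\theta>\gamma$ and the bound $1$ for $\theta\le\gamma$. With \eqref{eq:W}, this proves \eqref{eq:many}.\qed

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:select}}

\paragraph{Parameters.}
Let $a=n/d\ge\alpha^{-2}$. Since $\log(ea)\le4a^{1/4}$, we have $r^{-3}=\alpha a/\log(ea)\ge a^{1/4}/4$. Choose a prime $K\in[2^{13}/r,\,2^{14}/r]$. Then $K\ge2^{12}a^{1/12}$, so
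\begin{equation}\label{eq:K}
K\ge2^{12},\qquad\log(en/d)\le12\log K .
\end{equation}
Let $\delta=100\alpha/K\le\alpha/2$, $B=\lfloor d/2\rfloor\ge d/3$ and $N=200(3n)^2$.

\paragraph{The rules.}
The covariate $X=(i,z,v)$ is uniform on $[B]\times\mathbb F_K^2\times[N]$. By a line we mean the graph of an affine function on the field $\mathbb F_K$. For a tuple of lines $L=(L_1,\dots,L_B)$, call $x=(i,z,v)$ \emph{special} if $z\in L_i$, and \emph{ordinary} otherwise. A fraction $1/K$ of the covariates is special. Let $h_L(x)=[0,1]$ at special $x$ and $h_L(x)=[0,3]$ at ordinary $x$, and let $\cH=\{h_L\}$.

In a shattered set, every point has $y\in(1,3]$ and the pairs $(i,z)$ are distinct. No three points share a value of $i$, since that would require one line through three points and another through exactly two of them. So the VC dimension is at most $2B\le d$.

\paragraph{The distributions.}
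For each $L$ and each function $\sigma:[N]\to[K]$, let
\[
P_x=\begin{cases}(\tau-\delta)\,\Unif[0,1]+\delta\,\Unif[1,3]+\alpha\,\Unif[3,3+K]&\text{if $x$ is ordinary,}\\[2pt]
\tau\,\Unif[0,1]+\delta\,\Unif[1,3]+(\alpha-\delta)\,\Unif[2+\sigma(v),3+\sigma(v)]&\text{if $x$ is special.}\end{cases}
\]
These distributions form $\cP$. At an ordinary $x$ the three densities satisfy $\tau-\delta\ge\delta/2\ge\alpha/K$. Among all measurable sets, the largest coverages at volumes $1$, $2$ and $3$ are therefore
\begin{equation}\label{eq:ord}
\tau-\delta,\qquad\tau-\delta/2,\qquad\tau .
\end{equation}
At a special $x$ the density is largest on $[0,1]$, so $Q_x(1)=\tau$. Also $Q_x(2)\ge1-\delta$, because $\cC\supset\cC_2$. In particular, $h_L$ is an oracle.

From now on, $L$ and $\sigma$ are independent and uniformly random, and probabilities include this randomness. The next lemma says that a method cannot recognize the special covariates.

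\begin{lemma}\label{lem:hide}
If an event $E$ is determined by the sample, $X$ and the randomness of the method, then $\P(E\mid X\text{ is special})\le\P(E)+0.51$.
\end{lemma}

\begin{proof}
Let $f_i(z)$ be the probability of $E$ given the sample and given that $X$ has first coordinates $(i,z)$. Write $f_i(L_i)$ for the average of $f_i$ over $L_i$, and $\bar f_i$ for its average over $\mathbb F_K^2$. It suffices to show that $\E[f_i(L_i)-\bar f_i]\le0.51$ for each $i$.

Define the \emph{averaged model} by replacing the last component of the special law with $(\alpha-\delta)\,\Unif[3,3+K]$. Given that the $3n$ sampled values of $v$ are distinct, $L$ and the sample have the same joint law in both models. A repetition has probability at most $1/200$. So it suffices to prove the bound $1/2$ in the averaged model.

The Kullback--Leibler divergence of the averaged special law from the ordinary law is at most their $\chi^2$ divergence, which is $\delta^2/(\tau-\delta)+\delta^2/\alpha\le3\delta^2/\alpha$. Let $I$ be the mutual information between $L_i$ and the sample. The lines are independent, so conditioning on the other lines can only increase $I$. After conditioning, compare with the law in which all of block $i$ is ordinary. Using $K^3\ge2^{39}\alpha n/D$ and \eqref{eq:K}, we get
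\[
I\le\frac{3n}{BK}\cdot\frac{3\delta^2}\alpha\le\frac{27\cdot10^4\,\alpha n}{dK^3}\le\frac{27\cdot10^4}{2^{39}}\log(en/d)\le\frac18\log K .
\]

Let $L'$ be a uniform line independent of the sample. Its $K$ ordinates are uniform and pairwise independent. Given the sample, $f_i(L')$ thus has mean $\bar f_i$ and variance at most $1/(4K)$. Chebyshev's inequality gives $\P(f_i(L')-\bar f_i>1/4)\le4/K$. The data processing inequality, applied to the indicator of this event, now yields
\[
\P\big(f_i(L_i)-\bar f_i>1/4\big)\le\frac{I+\log2}{\log(K/4)}\le\frac14 ,
\]
where the last step uses $K\ge2^{12}$. Hence $\E[f_i(L_i)-\bar f_i]\le1/4+1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $1/K\ge2^{-14}r$, it suffices to prove bounds of order $1/K$ and $\alpha/K$ on average over $L$ and $\sigma$.

For part 1, we are done if $\P(\vol\hC(X)>3)>1/K$. Otherwise, \eqref{eq:marg} and \eqref{eq:ord} give
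\[
\alpha\ge\alpha(1-2/K)+\delta\,\P\big(X\text{ is ordinary},\ \vol\hC(X)\le1\big).
\]
The last probability is thus at most $0.02$, and $\P(\vol\hC(X)\le1)\le0.03$. By Lemma~\ref{lem:hide},
\[
\P\big(X\text{ is special},\ \vol\hC(X)>1\big)\ge0.46/K .
\]
On this event $\hC(X)$ is larger than the oracle.

For part 2, let $E=\{\vol\hC(X)\le2\}$. On $E$, the loss at an ordinary covariate is at least $\delta/2$. So if $\P(E)\ge0.1$, the risk is at least $(0.1-1/K)\delta/2\ge\alpha/K$. Off $E$, the loss at a special covariate is at least $\alpha-\delta\ge\alpha/2$. So if $\P(E)<0.1$, Lemma~\ref{lem:hide} shows that the risk is at least $0.39\alpha/(2K)$.
\end{proof}

\begin{remark}\label{rem:sqrt}
Take any prime $K\ge2^{12}$ and any $n$. Change the three masses in the special law to $\tau-\delta$, $\delta$ and $\alpha$. Then $h_L$ has risk $\delta/K=100\alpha/K^2$, and $I=0$ in the proof of Lemma~\ref{lem:hide}. The proof of part 2 is unchanged. Every method therefore has worst-case risk $\gtrsim\alpha/K\gtrsim\sqrt{\alpha\Delta_\tau}$, however large $n$ is.
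\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:select}]
Let $X$ be uniform on $\{1,2\}$. Put $h_i(x)=[0,1]$ if $x=i$, and $h_i(x)=[0,3]$ otherwise. For a large $K$ and $\delta=100\alpha/K$, let $P^{(i)}$ use the averaged special law at $x=i$ and the ordinary law at the other point. Then $h_i$ is an oracle for $P^{(i)}$. At a fixed sample size, the total variation distance between the two laws of the sample tends to zero as $K\to\infty$. So for large $K$, any selector has $\hat\imath\ne i$ with probability at least $2/5$ under $P^{(i)}$, for some $i$. Independently, $X=i$ with probability $1/2$. When both events occur, the selected set has volume $3$ and the oracle has volume $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}

Constants in this proof depend on $k,p,A,\alpha,\beta$, and we may assume that $n$ is large. Choose an integer $J$ with $2^{J(2\beta+p)}\asymp n/\log n$, and put $\gamma=2^{-J\beta}\in[1/n,\alpha]$.

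For each $0\le j\le J$, partition $[0,1]^p$ into dyadic cubes $I$ of side $2^{-j}$, with centers $x_I$. For each cube, consider all $2k$-tuples of polynomials in $x-x_I$ of degree less than $\beta$, with coefficients in $n^{-1}\mathbb Z\cap[-A',A']$, where $A'$ is a large constant. Each tuple defines a rule. On $I$ it is the union of the $k$ intervals with these endpoints, and off $I$ it is $\R$. The resulting list has $n^{O(1)}$ rules. Run the list version of Algorithm 1 on it. This takes polynomial time, satisfies \eqref{eq:marg}, and has $D\lesssim\log n$.

Fix a cube $I$ of side $2^{-j}$. Take the Taylor polynomials of the $f_i$ and $g_i$ at $x_I$, move them outward by a sufficiently large multiple of $2^{-j\beta}$, and round their coefficients. This gives a rule $h_I$ in the list that contains $h^*$ and satisfies $\vol h_I(x)\le\vol h^*(x)+c\,2^{-j\beta}$ on $I$, for a constant $c$. Since it contains $h^*$, it is conditionally valid.

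Let $V=(\vol\hC_0(X)-\vol h^*(X))_+$. If $V>c\,2^{-j\beta}$, then $\vol\hC_0(X)>\vol h_I(X)$ for the cube $I$ of side $2^{-j}$ that contains $X$. Summing \eqref{eq:master} over the $2^{jp}$ cubes gives
\[
\P\big(V>c\,2^{-j\beta}\big)\lesssim2^{jp}\,\frac{\log n}{n\gamma^2}\lesssim2^{(j-J)p}.
\]
Since $\beta<p$,
\[
\E\min(V,1)\lesssim2^{-J\beta}+\sum_{j=0}^J2^{-j\beta}2^{(j-J)p}\lesssim2^{-J\beta}.
\]
A set in $\cC_k$ stays in $\cC_k$ when its intervals are shortened. The density bound therefore gives
\begin{equation}\label{eq:lip}
Q_x(v+s)\le Q_x(v)+As\qquad(v,s\ge0).
\end{equation}
As $h^*$ is an oracle, the variable $W$ in \eqref{eq:W} is at most $\min(AV,1)$. Hence $R(\hC)\lesssim2^{-J\beta}$.\qed

\subsection{Proof of Theorem \ref{thm:index}}

Put $\gamma=\alpha\eps/4$, $b=\alpha+\gamma/2$ and $\omega=\eps/(6k)$. Let $\cS$ consist of all lists $S=([a_i,b_i])_{i\le k}$ of intervals with endpoints in $\omega\mathbb Z\cap[-1,2]$. We also write $S$ for the union of the intervals. The number $M=|\cS|$ does not depend on $p$.

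\paragraph{Polynomial approximation.}
Let $\Lambda$ be the continuous function that equals $1$ on $[\omega,2\omega]$, vanishes outside $[0,3\omega]$, and is linear in between. For an index rule $h$ and $v\in[-1,1]^j$, define
\[
\psi_S(v)=\prod_{i\le k}\Lambda\big(f_i(v)-a_i\big)\,\Lambda\big(b_i-g_i(v)\big).
\]
For every $v$ there is an $S$ with $\psi_S(v)=1$. Moreover,
\begin{equation}\label{eq:psi}
\psi_S(\Pi x)>0\quad\Longrightarrow\quad h(x)\subset S\ \text{ and }\ \vol S\le\vol h(x)+\eps .
\end{equation}
Each $\psi_S$ is $(2kA/\omega)$-Lipschitz. Its multivariate Bernstein polynomial $F_S$, of a total degree $\ell$ that depends only on the fixed parameters, therefore satisfies
\begin{equation}\label{eq:bern}
0\le F_S\le1\quad\text{and}\quad|F_S^2-\psi_S^2|\le\frac{\gamma\eps}{8M}\qquad\text{on }[-1,1]^j .
\end{equation}
Let $\mathbf m(x)\in\R^N$ list the monomials in $x$ of degree at most $\ell$, so that $N\le(p+1)^\ell$. Write $F_S(\Pi x)=c_S^\top\mathbf m(x)$. The method uses only $\ell$, and not $\psi_S$ or $c_S$.

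\paragraph{Features.}
Put $\Gamma=8N/\eps$ and $\eta=\gamma/(M\Gamma^2)$. Use $2n$ observations, where
\[
n=\big\lceil\max\{\Gamma,\ 128M^2/(\eta\gamma^2\eps^2)\}\big\rceil .
\]
This is polynomial in $p$. Let $\Sigma=n^{-1}\sum_{i\le n}\mathbf m(X_i)\mathbf m(X_i)^\top$, with pseudoinverse $\Sigma^\dagger$. Call $x$ \emph{regular} if $\mathbf m(x)$ lies in the range of $\Sigma$ and $\mathbf m(x)^\top\Sigma^\dagger\mathbf m(x)\le\Gamma$. Put $\phi(x)=(\Sigma^\dagger)^{1/2}\mathbf m(x)$ for regular $x$, and $\phi(x)=0$ otherwise. Then $\|\phi(x)\|^2\le\Gamma$. The vector $v_S=\Sigma^{1/2}c_S$ satisfies $\|v_S\|^2=n^{-1}\sum_{i\le n}F_S(\Pi X_i)^2\le1$ almost surely, and $v_S^\top\phi(x)=F_S(\Pi x)$ for regular $x$.

Consider the leverage $\mathbf m(X)^\top\big(n\Sigma+\mathbf m(X)\mathbf m(X)^\top\big)^\dagger\mathbf m(X)$. The leverages of $n+1$ vectors in $\R^N$ sum to at most $N$, so by exchangeability its mean is at most $N/(n+1)$. It equals $1$ if $\mathbf m(X)$ is outside the range of $\Sigma$. Otherwise it equals $s/(n+s)$, where $s=\mathbf m(X)^\top\Sigma^\dagger\mathbf m(X)$. Markov's inequality gives
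\begin{equation}\label{eq:regular}
\P(X\text{ is not regular})\le\frac N{n+1}\cdot\frac{n+\Gamma}\Gamma\le\frac{2N}\Gamma=\frac\eps4 .
\end{equation}

\paragraph{The method.}
Keep a positive semidefinite $N\times N$ matrix $W_t(S)$ for each $S$, starting from $W_{n+1}(S)=0$. The $t$-th lottery at $x$ is over $\cS$, ordered by volume, with weights $\nu(S)=\phi(x)^\top W_t(S)\phi(x)$. Define $q_t$, $z_t$ and $\bar z_t$ from this lottery as in Algorithm 1. For $t=n+1,\dots,2n$, set
\[
W_{t+1}(S)=\big[W_t(S)+\eta\,q_t(X_t,S)\,z_t(S)\,\phi(X_t)\phi(X_t)^\top\big]_+ ,
\]
where $[\cdot]_+$ replaces negative eigenvalues by zero. Predict as in Step 3 of Algorithm 1. The running time is polynomial in $p$. The $t$-th lottery depends only on $Z_1,\dots,Z_{t-1}$, so it is independent of both $Z_t$ and the test point.

\paragraph{Coverage.}
Let $\Phi_t=\sum_S\|W_t(S)\|_F^2$. The map $[\cdot]_+$ does not increase the Frobenius norm. Expanding the square and using part 1 of Lemma~\ref{lem:lottery},
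\[
\Phi_{t+1}\le\Phi_t+2\eta\bar z_t+\eta^2M\Gamma^2=\Phi_t+2\eta(\bar z_t+\gamma/2).
\]
Since $\Phi_{n+1}=0\le\Phi_{2n+1}$, we get $\sum_t\bar z_t\ge-n\gamma/2$. Part 1 of the theorem now follows as in \eqref{eq:cov0}. We also get $\Phi_{2n+1}\le2\eta n(\alpha+\gamma)\le2\eta n$.

\paragraph{Volume.}
Let $h$ be a conditionally valid index rule. The map $[\cdot]_+$ adds a positive semidefinite matrix to its argument, so for each $S$,
\[
\eta\sum_tq_t(X_t,S)\,z_t(S)\,\big(v_S^\top\phi(X_t)\big)^2\le v_S^\top W_{2n+1}(S)v_S\le\sqrt{2\eta n}.
\]
Sum over $S$, divide by $\eta n$, and use \eqref{eq:bern}. Almost surely,
\[
\frac1n\sum_t\I\{X_t\text{ is regular}\}\sum_Sq_t(X_t,S)\,z_t(S)\,\psi_S(\Pi X_t)^2\le M\sqrt{\frac2{\eta n}}+\frac{\gamma\eps}8\le\frac{\gamma\eps}4 .
\]
Condition the $t$-th term on $Z_1,\dots,Z_{t-1},X_t$. By \eqref{eq:psi}, $z_t(S)$ has conditional mean at least $\gamma/2$ whenever $\psi_S(\Pi X_t)>0$. Every summand thus has nonnegative conditional mean, and we keep only one $S$ with $\psi_S(\Pi X_t)=1$. For this $S$, part 2 of Lemma~\ref{lem:lottery} and \eqref{eq:psi} show that $q_t(X_t,S)$ is at least the probability that the lottery's volume exceeds $\vol h(X_t)+\eps$. Hence
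\[
\frac\gamma2\,\P\big(X\text{ is regular},\ \vol\hC_0(X)>\vol h(X)+\eps\big)\le\frac{\gamma\eps}4 .
\]
This probability is at most $\eps/2$. Adding $\eps/4$ for \eqref{eq:regular} and $\gamma/\alpha=\eps/4$ for the coin proves part 2. If $h$ is an oracle, part 2 and \eqref{eq:lip} give $\E(Q_X(\vol\hC(X))-\tau)_+\le A\eps+\eps$. Part 3 follows from Lemma~\ref{lem:reduce}.\qed

\subsection{Proofs of Lemma \ref{lem:lottery}, Lemma \ref{lem:balance} and Lemma \ref{lem:vc}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:lottery}]
Continuity is clear from \eqref{eq:q}, and $e^{-\nu_<-\nu_=}\le q(h)\le e^{-\nu_<}$. For a rule $h'$ of strictly larger size, the total weight of smaller rules is at least $\nu_<+\nu_=$. Hence $q(h')\le q(h)$.

Part 1 is trivial if $\nu_==0$. Otherwise, the smallest size of a ticket equals $s_h(x)$ with probability $e^{-\nu_<}(1-e^{-\nu_=})=\nu_=\,q(h)$. Given the number of tickets of this size, their owners are independent draws with probabilities proportional to $\nu$. So $h$ then wins with probability $\nu(h)/\nu_=$.

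For part 2, by \eqref{eq:size} the output can exceed $\vol h(x)+\kappa$ only if no ticket has size at most $s_h(x)$. This has probability $e^{-\nu_<-\nu_=}\le q(h)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Fix enumerations of $\cH$ and $\cG$, and take the first group with each pattern as its representative. In round $t$, write $h\preceq h'$ if $s_h(X_j)\le s_{h'}(X_j)$ for all $t\le j\le3n+1$. Dickson's lemma states that a subset of a finite product of well-ordered sets has finitely many minimal elements, and that every element of the subset lies above one of them. Apply it to the size vectors of a cluster $U$, and take the first rule in $U$ with each minimal vector. This gives a finite set $U^\circ\subset U$ such that each $h'\in U$ has some $h\in U^\circ$ with $h\preceq h'$. By Lemma~\ref{lem:lottery}, whatever the weights, a maximizer of $\sum_jq_t(X_j,\cdot)$ over $U^\circ$ is also a maximizer over $U$.

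The weight functions $\mu$ that put total weight $w_t(U)$ on each $U^\circ$, and none elsewhere, form a finite product of simplices. Map $\mu$ to the set of all $\mu'$ in this product that are supported on the maximizers computed from $\mu$. This correspondence has nonempty convex values, and its graph is closed because $q$ is continuous. By Kakutani's theorem it has a fixed point, which is balanced.

The sets $U^\circ$ are measurable functions of the data and do not depend on the order of $X_t,\dots,X_{3n+1}$. The fixed-point problem is specified by these sets, the weights $w_t$, and the multiset over $j\ge t$ of the records
\[
\big((\I\{X_j\in g\})_g,\ (s_h(X_j))_{h\in\bigcup U^\circ}\big).
\]
By induction on $t$, this specification takes only countably many values. Fix one solution for each value. The choice is then measurable and symmetric. Earlier rounds treat $X_t,\dots,X_{3n+1}$ symmetrically and use no response after $Y_{t-1}$, so the same is true of $w_t$.
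\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
Generate the two samples by splitting $n+N$ i.i.d.\ points at random, and condition on these points. By Sauer's lemma, $\mathcal A$ has at most $(4en/d)^d\le e^{2.4D}$ traces on them. A trace with at least $j$ points misses the first sample with probability at most $(N/(n+N))^j\le(3/4)^j$. Hence $\P(NF\ge j)\le e^{2.4D}(3/4)^j$. With $j_0=\lceil2.4D/\log(4/3)\rceil$, summing over $j\ge1$ gives $\E[NF]\le j_0+3\le13D$. Since $N\ge n$, the lemma follows.
\end{proof}

\end{document}
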